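# QUADRATIC SYSTEMS WHOSE DUAL BOUND GIVES THE DISTANCE AT EVERY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a set $S$ defined by quadratic constraints, Lagrangian duality gives a lower bound $m(u)$ on $d(u,S)^2$. We ask when this bound is exact at every $u$. For a solvable system of equations whose gradients are independent at all solutions, we give a necessary and sufficient condition. On a dense part of the boundary of the dual domain, the corank of the Hessian of the Lagrangian, corrected for the linear terms, must exceed the number of non-zero principal curvatures of that boundary. The condition ignores the constant terms, so one non-empty, regular, exact fibre of a quadratic map forces all its fibres to be exact. Without any regularity assumption, the same condition characterizes the quadratic maps which send every Euclidean ball to a convex set. We also give versions with inequalities, and sharp thresholds for several families of systems.

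**Résumé.** Nous déterminons quand la borne duale donne en tout point la distance à un ensemble non vide défini par un système régulier d'équations quadratiques. Le critère compare un corang au rang de la courbure du bord du domaine dual. Sans hypothèse de régularité, il caractérise les applications quadratiques qui envoient toute boule euclidienne sur un convexe.

**AMS Subject Classification.** 90C20, 90C22, 90C46.

*Keywords and phrases:* Distance, dual bound, duality gap, quadratic maps, hidden convexity, curvature of spectrahedra.

## 1. Introduction

Distances to sets given by equations are needed in motion planning and in the localization of roots. Ferrier [8] proposed to compute them by Lagrangian duality. In his experiments some systems generally returned the true distance, while others generally returned only a lower bound. We ask which systems return the true distance from every point.

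Let $f=(f_1,\dots,f_p):\mathbb R^n\to\mathbb R^p$, where
$$f_i(x)=x^TA_ix+b_i^Tx+c_i$$
and the $A_i$ are real symmetric matrices. Let $J\subset\{1,\dots,p\}$, possibly empty, index the inequalities, and put
$$S=\{x\mid f_i(x)=0\ (i\notin J),\ f_j(x)\le0\ (j\in J)\}.$$
We write $f_\lambda=\sum\lambda_if_i$, and likewise $A_\lambda$ and $b_\lambda$. The cone of multipliers and its dual cone are
$$\Lambda=\{\lambda\mid\lambda_j\ge0\ (j\in J)\},\qquad \Lambda^*=\{y\mid y_j\ge0\ (j\in J),\ y_i=0\ (i\notin J)\}.$$
With the convention $d(u,\emptyset)=+\infty$, the dual bound satisfies
$$m(u)=\sup_{\lambda\in\Lambda}\ \inf_{x\in\mathbb R^n}\{\|x-u\|^2+f_\lambda(x)\}\le d(u,S)^2 .$$

The answer is read on the boundary of the convex set
$$\Omega=\{\lambda\in\mathbb R^p\mid \mathcal A(\lambda)=I+A_\lambda\text{ is positive definite}\}.$$
Put $E_\lambda=\operatorname{Ker}\mathcal A(\lambda)$. Call $\lambda\in\partial\Omega$ *ordinary* if $\dim E_\lambda$ is constant near $\lambda$ on $\partial\Omega$. Ordinary points are dense in $\partial\Omega$, and we shall see that $\partial\Omega$ is smooth there. Let $\rho_\lambda$ be the number of its non-zero principal curvatures at such a point, and let
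$$E^0_\lambda=\{v\in E_\lambda\mid b_\mu^Tv=0\text{ for every }\mu\text{ such that }A_\mu E_\lambda=0\}.$$
Let $\Sigma$ be the set of ordinary points in the interior of $\Lambda$. Our condition is
$$\dim E^0_\lambda>\rho_\lambda\quad\text{for all }\lambda\in\Sigma. \tag{C}$$
It suffices to test it on a dense subset of $\Sigma$. Each test is linear algebra, because $\rho_\lambda+1$ is the rank of $A_1v,\dots,A_pv$ for any non-zero $v\in E_\lambda$.

**Theorem 1.1.** *The following are equivalent:*

(i) *condition* (C) *holds;*

(ii) *$m(u)=d(u,S)^2$ for all $u\in\mathbb R^n$ and all values of $c_1,\dots,c_p$;*

(iii) *$f(B)+\Lambda^*$ is convex for every closed Euclidean ball $B$.*

One might expect special constants $c_i$ to give further exact systems. For regular systems they do not.

**Theorem 1.2.** *Suppose that $S_0=f^{-1}(0)$ is non-empty and that the gradients $\nabla f_i(x)$ are linearly independent at every $x\in S_0$. Then $m(u)=d(u,S)^2$ for all $u\in\mathbb R^n$ if and only if* (C) *holds.*

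For equations, $S_0=S$ and $\Lambda^*=\{0\}$. So if one non-empty regular fibre of $f$ has no duality gap at any point, then no fibre has one, and $f$ maps all balls to convex sets. Regularity cannot be dropped (Section 4.4).

Exactness near a regular point of $S$ is proved in [5], and the region of exactness is described in [6]. Exactness everywhere is known for one constraint [11], for two Hermitian constraints [2], and for matrix unknowns with at least $p$ columns [1]. Diagonal systems are studied in [4]. Exactness for all quadratic objectives is a stronger requirement, governed by varieties of minimal degree [3].

The closest work is that of Wang and Kılınç-Karzan, in whose terms exactness at every $u$ is convex hull exactness. When the dual domain is polyhedral, [17] gives a sufficient condition comparing a multiplicity with the linear terms, which anticipates our space $E^0_\lambda$. Under a facial exposedness hypothesis, [18] gives a necessary and sufficient condition, to be verified at each point of the relaxation of the given instance. Concerning (iii), images of small balls about regular points are convex [7, 12], and constant multiplicity of extreme eigenvalues is used in [10] to study the image of the unit sphere.

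To our knowledge, the curvature criterion and the rigidity in Theorem 1.2 are new. The gain can be large: in Section 4.2 the bound of [1] asks for about $r^2$ columns, and the exact threshold is $2r-1$.

## 2. Boundary of the dual domain

### 2.1. Definitions and notations

**Definition 2.1.** Let:

- $\mathcal L(x,\lambda,u)=\|x-u\|^2+f_\lambda(x)$ and $h(\lambda,u)=\inf_x\mathcal L(x,\lambda,u)$;
- $Q(Z)=(\operatorname{trace}A_iZ)_{1\le i\le p}$ for a symmetric matrix $Z$, and $Q(v)=Q(vv^T)$ for a vector $v$;
- $\mathcal A(\lambda)^+$ be the Moore–Penrose inverse of $\mathcal A(\lambda)$.

Thus $f(x+v)=f(x)+Df(x)v+Q(v)$. The function $h(\cdot,u)$ is concave, upper semi-continuous, and equal to $-\infty$ outside $\bar\Omega$. If $x$ minimizes $\mathcal L(\cdot,\lambda,u)$, the set of all minimizers is $x+E_\lambda$.

The dual problem is strictly feasible, so semidefinite duality [16] gives
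$$m(u)=\inf\{\|x-u\|^2+\operatorname{trace}Z\mid Z\succeq0,\ f(x)+Q(Z)\in-\Lambda^*\}, \tag{2.1}$$
and the infimum is attained when it is finite. For a feasible pair $(x,Z)$ and $\lambda\in\bar\Omega\cap\Lambda$,
$$\|x-u\|^2+\operatorname{trace}Z\ \ge\ \mathcal L(x,\lambda,u)+\operatorname{trace}\mathcal A(\lambda)Z\ \ge\ h(\lambda,u).$$
If the two ends are equal, then
$$x\text{ minimizes }\mathcal L(\cdot,\lambda,u),\qquad \mathcal A(\lambda)Z=0,\qquad \lambda\cdot(f(x)+Q(Z))=0. \tag{2.2}$$

**Remark 2.2.** The integer $\dim E_\lambda$ is upper semi-continuous. In any non-empty open subset of $\partial\Omega$, the points where it is smallest are therefore ordinary. So $\Sigma$ is open and dense in $\partial\Omega\cap\operatorname{int}\Lambda$.

### 2.2. Properties of ordinary points

The first proposition is a second order perturbation computation; compare [10] for the first order part. We drop the index $\lambda$ when no confusion can arise.

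**Proposition 2.3.** *Near an ordinary point $\lambda$, the set $\partial\Omega$ is an analytic hypersurface, and the kernels $E_{\lambda'}$ form a smooth bundle over it. Let $T$ be the tangent space at $\lambda$.*

(i) *There is a normal vector $\omega=\omega_\lambda$ with $\omega\cdot\lambda=-1$ and $Q(v)=\|v\|^2\omega$ for all $v\in E$. For $\mu\in T$ we have $A_\mu E\subset E^\perp$.*

(ii) *There is a non-zero multiple $q$ of the second fundamental form such that*
$$v^TA_\mu\mathcal A(\lambda)^+A_\nu v=q(\mu,\nu)\|v\|^2\qquad(\mu,\nu\in T,\ v\in E). \tag{2.3}$$

(iii) *Let $F=\{\mu\in\mathbb R^p\mid A_\mu E=0\}$. For each non-zero $v\in E$,*
$$F=\operatorname{Ker}q=\{\mu\in\mathbb R^p\mid A_\mu v=0\}.$$
*Hence $\rho=\dim T/F$ and $\rho+1=\operatorname{rank}(A_1v,\dots,A_pv)$.*

*Proof.* Let $P$ be the orthogonal projection on $E$ and $k=\dim E$. For small $\mu$, the block of $\mathcal A(\lambda+\mu)$ on $E^\perp$ is positive definite. Its Schur complement is an operator on $E$, analytic in $\mu$:
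$$G(\mu)=PA_\mu P-PA_\mu\mathcal A(\lambda)^+A_\mu P+O(\|\mu\|^3).$$
Its kernel has dimension $\dim E_{\lambda+\mu}$. Since $\lambda$ is ordinary, $G(\mu)=0$ whenever $\lambda+\mu\in\partial\Omega$.

We have $A_\lambda=-I$ on $E$, so $\operatorname{trace}G$ has derivative $-k$ in the direction $\lambda$. The points $\lambda+\mu$ with $\operatorname{trace}G(\mu)=0$ therefore form an analytic hypersurface, met exactly once by each nearby translate of a short segment $[(1-\delta)\lambda,(1+\delta)\lambda]$. Such a translate goes from $\Omega$ to the exterior of $\bar\Omega$, so it contains a boundary point. Hence the hypersurface coincides with $\partial\Omega$ near $\lambda$. The kernels have constant dimension there and form a smooth bundle.

Take a curve $\lambda+t\mu+t^2\mu'+O(t^3)$ in $\partial\Omega$. The terms of order one and two in $G=0$ give
$$PA_\mu P=0,\qquad PA_\mu\mathcal A(\lambda)^+A_\mu P=PA_{\mu'}P .$$
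Since $\mathbb R^p=T\oplus\mathbb R\lambda$, the first equation shows that $PA_\nu P=(\omega\cdot\nu)P$ for every $\nu$. This is (i). The right side of the second equation is then $(\omega\cdot\mu')P$, and $\omega\cdot\mu'$ is a fixed non-zero multiple of the second fundamental form at $\mu$. Polarization gives (ii).

By (2.3), $q$ is positive semi-definite. If $A_\mu v=0$ for one non-zero $v\in E$, then $\omega\cdot\mu=0$ and $q(\mu,\mu)=0$. If $\mu\in T$ and $q(\mu,\mu)=0$, then $A_\mu E=0$, because $A_\mu E\subset E^\perp$ and $\mathcal A(\lambda)^+$ is definite on $E^\perp$. This proves (iii). □

For an ordinary point $\lambda$ and $x\in\mathbb R^n$, consider the pairing
$$T\times E\longrightarrow\mathbb R,\qquad(\mu,v)\longmapsto\mu^TDf(x)v. \tag{2.4}$$
Its right and left kernels are
$$K_\lambda(x)=\{v\in E\mid Df(x)v\in\mathbb R\omega\},\qquad L_\lambda(x)=\{\mu\in T\mid\nabla f_\mu(x)\perp E\}.$$
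If $v\in K_\lambda(x)$ is a unit vector and $Df(x)v=a\omega$, then
$$f(x+tv)=f(x)+(at+t^2)\,\omega . \tag{2.5}$$

We use a standard fact on families of matrices of bounded rank (see [9] for linear families).

**Lemma 2.4.** *Let $M(t)$ be a smooth family of matrices whose rank is maximal at $t=0$. Let $y(t),z(t)$ be smooth vectors with $y(0)^TM(0)=0$ and $M(0)z(0)=0$. Then $y^TMz$ has derivative zero at $t=0$.*

*Proof.* The derivative equals $y(0)^TM'(0)z(0)$. The rank is constant near $0$, so $z(0)$ extends to a smooth vector $\tilde z(t)$ with $M\tilde z=0$. Differentiate this relation and multiply by $y(0)^T$. □

**Proposition 2.5.** *Let $\lambda$ be ordinary.*

(i) *If $\dim E^0>\rho$, then $K_\lambda(x)\ne0$ for all $x$.*

(ii) *If $\dim E^0\le\rho$ and $K_\lambda(x)\neq0$, then $L_\lambda(x)\not\subset F$.*

(iii) *If $\dim E^0\le\rho$, then $K_\lambda(x)=0$ for some $x$.*

*Proof.* For $\varphi\in F$ and $v\in E$ we have $\varphi^TDf(x)v=b_\varphi^Tv$. Hence $K_\lambda(x)\subset E^0$, and (2.4) induces a pairing on $(T/F)\times E^0$ with right kernel $K_\lambda(x)$. As $\dim T/F=\rho$, (i) follows.

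In case (ii) the induced pairing has rank less than $\rho$. So some $\mu\in T\setminus F$ satisfies $\nabla f_\mu(x)\perp E^0$. By the definition of $E^0$, the linear form $\nabla f_\mu(x)^T$ agrees on $E$ with $b_\varphi^T$ for some $\varphi\in F$. Then $\mu-\varphi\in L_\lambda(x)\setminus F$.

For (iii), choose $x$ at which (2.4) has maximal rank. Suppose that $0\ne v\in K_\lambda(x)$, and take $\mu\in L_\lambda(x)\setminus F$ by (ii). Lemma 2.4 along $x+t\xi$ gives $\xi^TA_\mu v=0$ for all $\xi$. By Proposition 2.3(iii), $\mu\in F$, a contradiction. □

**Remark 2.6.** For fixed $x$, the condition $K_\lambda(x)=0$ is open in $\lambda\in\Sigma$. So the inequality in (C) fails on an open set, and it suffices to check it on a dense subset of $\Sigma$.

## 3. Exactness of the dual bound

Moving a relaxed solution along the kernel of the Hessian is a familiar device; see [17, 18]. The difficulty here is that an optimal multiplier need not be ordinary, and (C) says nothing about it directly. We decompose its normal cone into limits of normals at ordinary points.

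### 3.1. All values of the constant terms

For $\lambda\in\bar\Omega\cap\Lambda$, let $W_\lambda$ be the set of limits of $\omega_{\lambda'}$ along sequences $\lambda'\to\lambda$ in $\Sigma$. By Proposition 2.3(i) it is compact, possibly empty, and $\omega\cdot\lambda=-1$ on it. Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. The next lemma is a variant of [13, Th. 25.6].

**Lemma 3.1.** *Suppose that $(\lambda'-\lambda)\cdot w\ge0$ for all $\lambda'\in\bar\Omega\cap\Lambda$. Then $w$ is a finite non-negative combination of elements of*
$$\Gamma=W_\lambda\cup\{e_j\mid j\in J,\ \lambda_j=0\}.$$

*Proof.* For large $R$, the vector $\mu_0=e_1+\dots+e_p-R\lambda$ has positive scalar product with every element of the compact set $\Gamma$. So the convex cone generated by $\Gamma$ is closed. Suppose that $w$ is outside it. Separating, and adding a small multiple of $\mu_0$, we find $\mu$ which is positive on $\Gamma$ and satisfies $\mu\cdot w<0$.

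There is an open ball $U$ about $\lambda$ such that $\mu\cdot\omega_{\lambda'}>0$ for all $\lambda'\in\Sigma\cap U$. Choose $t>0$ such that $\lambda+s\mu\in U\cap\operatorname{int}\Lambda$ for $0<s\le t$. Since $\mu\cdot w<0$, we have $\lambda+t\mu\notin\bar\Omega$.

For $\theta<1$ close to $1$, the segment $\theta(\lambda+s\mu)$, $0\le s\le t$, lies in $U$, starts in $\Omega$ and ends outside $\bar\Omega$. It meets $\partial\Omega$ at a point $\lambda''\in\operatorname{int}\Lambda$, for some $s>0$. Approximating $\lambda''$ by points of $\Sigma$, we obtain a unit vector $v\in E_{\lambda''}$ with $v^TA_\mu v\ge0$. Then
$$0=v^T\mathcal A(\lambda'')v=v^T\mathcal A(\theta\lambda)v+\theta s\,v^TA_\mu v>0,$$
which is absurd. □

**Proposition 3.2.** *If* (C) *holds and $m(u)=h(\lambda,u)$ for some $\lambda\in\Lambda$, then $m(u)=d(u,S)^2$.*

*Proof.* Let $(x,Z)$ be optimal in (2.1). By (2.2), $-f(x)=Q(Z)+y$ with $y\in\Lambda^*$ and $\lambda\cdot y=0$. For $\lambda'\in\bar\Omega\cap\Lambda$,
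$$(\lambda'-\lambda)\cdot(-f(x))=\operatorname{trace}\mathcal A(\lambda')Z+\lambda'\cdot y\ge0 .$$
Lemma 3.1 gives
$$-f(x)=\tau_1\omega_1+\dots+\tau_r\omega_r+y',$$
with $\tau_l\ge0$, $\omega_l\in W_\lambda$, $y'\in\Lambda^*$ and $\lambda\cdot y'=0$.

Let $z\in\mathbb R^n$ and $\omega\in W_\lambda$. Take a sequence $\lambda'\to\lambda$ in $\Sigma$ with $\omega_{\lambda'}\to\omega$, and unit vectors in $K_{\lambda'}(z)$, which exist by (C). A cluster point $v$ of these vectors lies in $E_\lambda$. Since $\omega\neq0$, it satisfies $Q(v)=\omega$ and $Df(z)v=a\omega$ for some $a$. The polynomial $at+t^2$ takes every non-negative value. As in (2.5), we can therefore add any non-negative multiple of $\omega$ to $f(z)$ by moving $z$ parallel to $E_\lambda$.

Starting from $x$, do this successively for $\omega_1,\dots,\omega_r$. We reach $x^*\in x+E_\lambda$ with $f(x^*)=-y'$. This point belongs to $S$, minimizes the Lagrangian, and has $f_\lambda(x^*)=0$. Hence $\|x^*-u\|^2=m(u)$. □

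*Proof of Theorem 1.1.* Fix $u$. The squared distance and the dual bound for the system $f-y$ are
$$\phi(y)=\inf\{\|x-u\|^2\mid f(x)\in y-\Lambda^*\},\qquad \psi(y)=\sup_{\lambda\in\Lambda}\{h(\lambda,u)-\lambda\cdot y\}.$$
If $B$ is the closed ball with centre $u$ and radius $r$, then
$$\{\phi\le r^2\}=f(B)+\Lambda^*. \tag{3.1}$$
This set is closed, so $\phi$ is lower semi-continuous. The function $\psi$ is closed, proper and convex, and $0\le\psi\le\phi$.

(i) ⇒ (ii). On the relative interior of the domain of $\psi$, the supremum is attained [13, Th. 23.4 and 23.5]. So $\phi=\psi$ there, by Proposition 3.2. Any other point $y$ of the domain is the end of a segment of relative interior points $y_t$. By [13, Th. 7.5],
$$\psi(y)=\lim\psi(y_t)=\lim\phi(y_t)\ge\phi(y).$$
Outside the domain both functions are infinite.

(ii) ⇒ (iii). The function $\phi=\psi$ is convex, and we apply (3.1).

(iii) ⇒ (ii). Property (iii) does not depend on the constants. Let $0<r<d(u,S)$. The closed convex set (3.1) misses $0$, so there are $\mu\in\Lambda$ and $\varepsilon>0$ with $f_\mu\ge\varepsilon$ on $B$. The S-lemma [11] gives $\tau\ge0$ such that
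$$f_\mu(x)-\varepsilon+\tau(\|x-u\|^2-r^2)\ge0\quad\text{for all }x.$$
If $\tau>0$, then $h(\mu/\tau,u)\ge r^2$. If $\tau=0$, then $h(t\mu,u)\ge t\varepsilon$ for all $t>0$. In both cases $m(u)\ge r^2$.

(ii) ⇒ (i). Suppose that (C) fails at $\lambda\in\Sigma$. By Proposition 2.5, choose $x$ with $K_\lambda(x)=0$. Put $u=x+\frac12\nabla f_\lambda(x)$, and choose the constants so that $f(x)=-\omega$. Then $x$ minimizes the Lagrangian and $h(\lambda,u)=\|x-u\|^2+1$. For a unit vector $v\in E$, the pair $(x,vv^T)$ is feasible in (2.1) and has the same value. So $m(u)=h(\lambda,u)$.

By (ii), some $x'\in S$ has $\|x'-u\|^2=m(u)$. By (2.2), $x'=x+w$ with $w\in E$. Moreover $f(x')=0$, since $\lambda_j>0$ for $j\in J$. Thus
$$Df(x)w=(1-\|w\|^2)\,\omega .$$
This gives $w\in K_\lambda(x)$, so $w=0$ and then $\omega=0$, a contradiction. □

### 3.2. A single regular system

The constants are now fixed, so the last argument is no longer available. We first locate points with a duality gap.

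**Proposition 3.3.** *Let $x\in S_0$ be a point where the gradients are independent, and let $\lambda\in\Sigma$ satisfy $K_\lambda(x)=0$. Put $u_t=x+\frac t2\nabla f_\lambda(x)$. Then $m(u_t)<d(u_t,S)^2$ for all $t>1$ close enough to $1$.*

*Proof.* The image under $f$ of the unit ball about $x$ contains a closed ball of some radius $\delta>0$ about $0$. Hence
$$h(\mu,u)\le(1+\|x-u\|)^2-\delta\|\mu\|,$$
and the dual supremum is always attained.

Suppose that there is no gap at $u_t$, where $t>1$, and let $\mu$ be an optimal multiplier. If $x$ were a nearest point to $u_t$, (2.2) would give $\nabla f_\mu(x)=t\nabla f_\lambda(x)$, hence $\mu=t\lambda$. But $t\lambda\notin\bar\Omega$. So $S$ contains a strictly closer point $x_t=x+\varepsilon_tv_t$, with $\|v_t\|=1$ and $0<\varepsilon_t\le2\|x-u_t\|$.

The function $\mathcal L(\cdot,t\lambda,u_t)$ is stationary at $x$. Expanding it there, we get
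$$\varepsilon_t^2\,v_t^T\mathcal A(t\lambda)v_t+t\sum_{j\in J}\lambda_j|f_j(x_t)|=\|x_t-u_t\|^2-\|x-u_t\|^2<0.$$
Since $\mathcal A(t\lambda)=t\mathcal A(\lambda)-(t-1)I$, this gives
$$v_t^T\mathcal A(\lambda)v_t+\varepsilon_t^{-2}\sum_{j\in J}\lambda_j|f_j(x_t)|<1-\frac1t .$$
If this happens along a sequence $t\downarrow1$, we may assume $v_t\to v$ and $\varepsilon_t\to\varepsilon$. Then $v\in E$, and
$$0=\lim f(x_t)/\varepsilon_t=Df(x)v+\varepsilon\omega .$$
So $v$ is a unit vector of $K_\lambda(x)$, a contradiction. □

It remains to exclude that $K_\lambda(x)\ne0$ on $S_0$ although $K_\lambda(x)=0$ for general $x$. We show that this would produce a singular point of $S_0$.

*Proof of Theorem 1.2.* Sufficiency follows from Theorem 1.1. Suppose that there is no gap at any point and that (C) fails. By Remark 2.6, it fails on a non-empty open set $V\subset\Sigma$, on which we may take $\dim E_\lambda$ constant. By Proposition 3.3, $K_\lambda(x)\ne0$ on the manifold $S_0\times V$. Let $O$ be the non-empty open subset of $S_0\times V$ where (2.4) has maximal rank.

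*Step 1. There are $(x,\lambda)\in O$ and a unit vector $v\in E_\lambda$ with $Df(x)v=a\omega$ and $a\ne0$.*

Suppose not, and fix $(x,\lambda)\in O$. For $y\in S_0$ near $x$, the spaces $K_\lambda(y)$ form a smooth bundle. Let $v(y)$ be a unit section. By assumption $Df(y)v(y)=0$, so $v(x)$ is tangent to $S_0$. Differentiating the last relation along $v(x)$ gives
$$2\omega+Df(x)\dot v=0,\qquad \dot v\in E_\lambda .$$
The vector $\dot v/\|\dot v\|$ contradicts the assumption.

Fix $x,\lambda,v,a$ as in Step 1. By Proposition 2.5(ii), choose $\mu\in L_\lambda(x)\setminus F$.

*Step 2. Variation of $x$.*

Apply Lemma 2.4 to the pair $(\mu,v)$ along curves in $S_0$. It gives $\xi^TA_\mu v=0$ for all $\xi\in\operatorname{Ker}Df(x)$. Hence there is $\nu\in\mathbb R^p$ with
$$\nabla f_\nu(x)=2A_\mu v . \tag{3.2}$$
Here $\nu\ne0$, since $\mu\notin F$. The right side is orthogonal to $E$. In particular $a\,\nu\cdot\omega=\nu^TDf(x)v=0$. So $\nu\in T$, and therefore $\nu\in L_\lambda(x)$.

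*Step 3. Variation of $\lambda$.*

Let $\lambda(t)$ be a curve in $V$ through $\lambda$ with velocity $\eta\in T$. Extend $v$ and $\nu$ to smooth sections $v(t)\in E_{\lambda(t)}$ and $\nu(t)\in T_{\lambda(t)}$. Differentiating $\mathcal A(\lambda(t))v(t)=0$ at $t=0$ gives
$$\dot v\in-\mathcal A(\lambda)^+A_\eta v+E .$$
By Proposition 2.3, it follows that $v^TA_\zeta\dot v=-q(\zeta,\eta)$ for every $\zeta\in T$. Differentiating $v(t)^TA_{\nu(t)}v(t)=0$ then gives $\dot\nu\cdot\omega=2q(\nu,\eta)$.

Now apply Lemma 2.4 to $\nu(t)^TDf(x)v(t)$. With (3.2) we obtain
$$0=a\,\dot\nu\cdot\omega+\nabla f_\nu(x)^T\dot v=2a\,q(\nu,\eta)-2q(\mu,\eta).$$
As $\eta$ is arbitrary, $\mu-a\nu\in\operatorname{Ker}q=F$.

*Step 4. A singular solution.*

Let $x'=x-av$. By (2.5), $f(x')=0$. By (3.2) and Step 3,
$$\nabla f_\nu(x')=\nabla f_\nu(x)-2aA_\nu v=2A_{\mu-a\nu}v=0 .$$
Since $\nu\neq0$, the gradients are dependent at $x'\in S_0$, contrary to the hypothesis. □

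### 3.3. Consequences

From now on all constraints are equations. We call $f$ *exact* if it satisfies (C).

Write $\det\mathcal A(\lambda)=\prod_lP_l(\lambda)^{k_l}$, with pairwise non-proportional real irreducible factors. Call $P_l$ a *boundary factor* if it vanishes on a non-empty open subset of $\partial\Omega$. For such a factor, let $\rho_l$ be the generic rank of the second fundamental form of $\{P_l=0\}$. Classically, this is the dimension of the projective dual variety [15].

**Corollary 3.4.** *If all $b_i$ vanish, $f$ is exact if and only if $k_l>\rho_l$ for every boundary factor. In particular, exactness then depends only on the polynomial $\det\mathcal A$.*

*Proof.* Here $E^0=E$. Remove from the hypersurface $\Sigma$ an algebraic set of smaller dimension, so that at each remaining point exactly one $P_l$ vanishes, $\nabla P_l\ne0$ and $\rho_\lambda=\rho_l$. The factors which occur are exactly the boundary factors.

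At such a point the line $\mathbb R\lambda$ is transversal to $\partial\Omega$. So $\det(I+tA_\lambda)$ vanishes to order $k_l$ at $t=1$. As $A_\lambda$ is symmetric, this order is $\dim E_\lambda$. We conclude by Remark 2.6. □

Next, a multiplicity condition of the kind used in [1, 2, 18] is precisely what arbitrary linear terms require.

**Corollary 3.5.** *Fix $A_1,\dots,A_p$. Then $f$ is exact for all choices of the $b_i$ if and only if $\dim E_\lambda\ge p$ on $\partial\Omega$.*

*Proof.* At an ordinary point, $\dim E^0\ge\max(\dim E-\dim F,0)$, with equality for suitable $b_i$. This maximum exceeds $\rho=p-1-\dim F$ if and only if $\dim E\ge p$. The inequality extends to all of $\partial\Omega$ by Remark 2.2. □

**Corollary 3.6.** *If $f$ is exact and $\rho=\rho_\lambda\ge1$ at some ordinary point, then $n\ge2\rho+2$. Equality is possible only for $\rho=1,3,7$.*

*Proof.* Let $k=\dim E$, and give $T/F$ the norm defined by $q$. By (2.3), the bilinear map
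$$(T/F)\times E\to E^\perp,\qquad(\mu,v)\mapsto(\mathcal A(\lambda)^+)^{1/2}A_\mu v$$
multiplies norms. Hence $n-k\ge k\ge\rho+1$.

In case of equality we have a norm-multiplying bilinear map $\mathbb R^{k-1}\times\mathbb R^k\to\mathbb R^k$. Write $k=2^{4\alpha+\beta}k'$, with $k'$ odd and $0\le\beta\le3$. The Hurwitz–Radon theorem [14] gives $k-1\le8\alpha+2^\beta$. For $k\ge2$ this leaves $k=2,4,8$. □

**Proposition 3.7.** *Suppose that $f$ is exact and that $\rho_\lambda=0$ on $\Sigma$, which is automatic for exact $f$ if $n\le3$. Then, after an isometry of $\mathbb R^n$,*
$$f(x)=\sum_{l=1}^rx_l^2\,\omega_l+g(x_{r+1},\dots,x_n),\qquad \Omega=\{\lambda\mid1+\omega_l\cdot\lambda>0,\ 1\le l\le r\}, \tag{3.3}$$
*for some vectors $\omega_l\in\mathbb R^p$ and a quadratic map $g$.*

*Proof.* The remark on $n\le 3$ follows from Corollary 3.6. At each $\lambda\in\Sigma$ we have $F=T$, so $A_\mu v=(\omega_\lambda\cdot\mu)v$ for all $\mu\in\mathbb R^p$ and $v\in E$. Thus $\omega_\lambda$ is a joint eigenvalue of the $A_i$, and it takes finitely many values $\omega_1,\dots,\omega_r$.

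For each value choose a corresponding unit vector $v_l\in E^0$. These joint eigenvectors are orthonormal. The vector $(b_i^Tv_l)_i$ is orthogonal to $F=\omega_l^\perp$, so it is a multiple of $\omega_l$. Completing the squares gives the formula for $f$.

The open polyhedron in (3.3) contains $\Omega$. It misses $\Sigma$, hence $\partial\Omega$. Being connected, it equals $\Omega$. □

**Corollary 3.8.** *Let $p=n$. Suppose that $S\ne\emptyset$, that $Df$ is invertible on $S$, and that $m(u)=d(u,S)^2$ for all $u$. Then $S$ is the vertex set of a rectangular box of some dimension $r$, with $0\le r\le n$.*

*Proof.* The set $S$ is finite, and $f$ is exact by Theorem 1.2. Fix $x\in S$. For $\lambda\in\Sigma$ and a unit vector $v\in K_\lambda(x)$, we have $a\ne0$ in (2.5), and $x-av\in S$. So $v$ and $\omega_\lambda=Q(v)$ take finitely many values. The normal is then locally constant, $\rho_\lambda=0$, and (3.3) applies.

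The first $r$ columns of $Df(x)$ are $2x_l\omega_l$. So the $\omega_l$ are independent and $x_l\ne0$ for $l\le r$. If $\mu$ is orthogonal to all $\omega_l$, then $\mathbb R\mu\subset\Omega$, so $A_\mu=0$. This gives $n-r$ affine equations with independent gradients, which determine $x_{r+1},\dots,x_n$. The remaining equations determine $x_1^2,\dots,x_r^2$. □

## 4. Examples

### 4.1. A square system

Consider the test problem of [8, Section 4.1.1]:
$$f_i(x)=x_i^2+\sum_{k=1}^{100}x_k-2x_i-10,\qquad1\le i\le100 .$$
The reported runs found the true distance. Take the solution $x=(\alpha,\dots,\alpha)$, where $\alpha=\sqrt{2411}-49$. The Jacobian there has eigenvalues $2\alpha-2$ and $2\alpha+98$, so it is invertible.

For $\lambda=-e_1$ we have $E=\mathbb Re_1$, $\omega=e_1$ and $Df(x)e_1=(2\alpha-1,1,\dots,1)^T$. So $K_\lambda(x)=0$. By Proposition 3.3 there is a duality gap at
$$u_t=(\alpha,\dots,\alpha)-\tfrac t2\,(2\alpha-1,1,\dots,1)$$
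for all $t>1$ close to $1$.

### 4.2. Matrix unknowns

Let $f_i(X)=\operatorname{trace}(X^TM_iX)+c_i$, with $X\in\mathbb R^{N\times s}$ and $M_i$ symmetric. The set $\Omega$ and its curvature do not depend on $s$, while $\dim E^0=\dim E$ is proportional to $s$. So (C) gives the exact number of columns needed.

#### 4.2.1. *Prescribed partial traces*

Let $N=r^2$, and prescribe both partial traces of $XX^T$, viewed as an operator on $\mathbb R^r\otimes\mathbb R^r$. The matrices $M_\lambda$ are $Y\otimes I+I\otimes Y'$, with $Y$ and $Y'$ symmetric.

On a dense part of $\partial\Omega$, the least eigenvalues of $Y$ and $Y'$ are simple, with eigenvectors $w$ and $w'$. There $\dim E=s$, and
$$\rho+1=\dim(\mathbb R^r\otimes w'+w\otimes\mathbb R^r)=2r-1 .$$
So the system is exact if and only if $s\ge2r-1$. It has $r^2+r-1$ independent equations, which is the number of columns required by [1].

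#### 4.2.2. *Linkages*

Take a connected graph on $N\ge2$ vertices, and prescribe $\|X_i-X_j\|^2$ on its edges, where $X_i\in\mathbb R^s$. Here $M_{ij}w=(w_i-w_j)(e_i-e_j)$, so $\rho+1\le N-1$.

Choose $\lambda\in\partial\Omega$ equal to a negative constant on a spanning tree and zero elsewhere. By the Perron–Frobenius theorem, the largest Laplacian eigenvalue of a tree is simple, and its eigenvector changes sign along every edge. At this ordinary point $\dim E=s$ and $\rho+1=N-1$. The system is therefore exact if and only if $s\ge N-1$.

An open planar chain of three bars of positive lengths is a regular system. By Theorem 1.2 it has a duality gap at some point, whatever the lengths.

### 4.3. Complex, quaternion and octonion equations

Consider one complex equation $z^TMz+b^Tz+c=0$, with $M\ne0$ complex symmetric, as two real equations. The eigenvalues of $A_\lambda$ are $\pm\|\lambda\|\sigma_j$, where the $\sigma_j$ are the singular values of $M$. So $\Omega$ is a disc, $\rho=1$ and $F=0$. The system is exact if and only if the largest singular value is multiple.

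Now let $f(x,y)=xy$ in the complex numbers, quaternions or octonions, so that $p=2,4,8$ and $n=2p$. The eigenvalues of $A_\lambda$ are $\pm\|\lambda\|/2$, each of multiplicity $p$. So $\Omega$ is a ball, $\rho=p-1$ and $F=0$. The map is exact, and remains so after adding any real affine terms. All three equality cases of Corollary 3.6 thus occur.

### 4.4. Limits of the criterion

*Regularity is needed in Theorem 1.2.* Let $f_i=x_0x_i$ for $1\le i\le p$, with $p\ge2$. Then $\Omega$ is a ball, $\dim E=1$ and $\rho=p-1$, so (C) fails. For $u=(u_0,u')$ we have $d(u,S)=\min(|u_0|,\|u'\|)$. If $u'\ne0$, this is also the distance to the single quadric $f_{u'}=0$. One equation always satisfies (C). Hence $m(u)=d(u,S)^2$ for all $u$. The gradients are dependent on the hyperplane $x_0=0$, which lies in $S$.

*Deciding* (C) *is coNP-hard*, although it is easy at a given ordinary point. Let $R$ be a rational matrix with $p$ columns and rank at least $2$, and let
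$$f_i(y,z,t,w)=y_i^2-z_i^2+2t\,(R^Tw)_i .$$
Then $\Omega$ is the intersection of the cube $(-1,1)^p$ with $\{\|R\lambda\|<1\}$. If $\|R\lambda\|\le1$ on the cube, then $\rho=0$ on $\Sigma$ and $f$ is exact. Otherwise some boundary point inside the cube has $\dim E=1$ and $\rho=\operatorname{rank}R-1\ge1$, and $f$ is not exact. When $R$ is a rational multiple of the oriented incidence matrix of a graph, distinguishing the two cases is the maximum cut problem.

## 5. Conclusion

For a solvable regular system of quadratic equations, exactness of the dual bound at every point is decided by comparing two integers along $\partial\Omega$. The same comparison decides whether an arbitrary quadratic map sends all balls to convex sets. The multiplicity conditions of earlier work correspond to the largest possible curvature rank, and the polyhedral ones to rank zero.

For square regular systems, exactness everywhere forces the solutions to be the vertices of a box. In root localization one should therefore expect only a lower bound at some points.

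We have not classified the individual singular or redundant systems which fail (C) and still have no gap. Section 4.4 shows that they exist. This case is relevant to the quadratic equivalents of polynomial systems used in [8], which may contain many redundant equations.
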